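# Data Augmentation: The Minimax Price of Not Knowing the Group

Claude

*Autonomous unpublished manuscript*

## Abstract

In degree-$k$ density estimation on the sphere $\mathbb S^{d-1}$, full data augmentation lowers the risk from $r/n$ to $r_{\rm inv}/n$, where $r$ and $r_{\rm inv}$ are the dimensions of the spaces of all polynomials and of invariant polynomials. The spectral estimator needs about $r/r_{\rm inv}$ random transformations to do as well. *How much of this gain requires augmentation at all?* We construct one estimator that uses no augmentation and no knowledge of the group. For every compact $G\le O(d)$, it has risk $O((r_{\rm inv}+\delta\log k)/n)$, where $\delta<d^2/2$ is the number of parameters that specify the orientation of the symmetry. For every group and large $n$, this is optimal up to the factor $\log k$, even if the group is revealed up to rotation. In the worst case, the factor $\log k$ is necessary too. The main step is an enumeration theorem: up to conjugacy, polynomials of degree at most $k$ in $d$ variables define only $k^{O(d^2)}$ subgroups of $O(d)$.

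**Keywords:** data augmentation, invariance, symmetry discovery, minimax estimation, enumeration of groups

## 1. Introduction

Data augmentation informs a learning algorithm of a symmetry through the data alone. Its benefit is usually measured by comparing a fixed algorithm with and without the transformed copies. In high dimension, the difference can be a factor exponential in the degree of the model.

Tahmasebi, Weber and Jegelka (2025, 2026) asked how small a subset of the group can deliver this benefit. Their framework feeds the augmented dataset to an estimator that is minimax optimal for generic distributions. They analyze the spectral estimator, for which a random subset must have about $r/r_{\rm inv}$ elements. For permutations and fixed degree $k$, this is of order $d^k$.

Rate-optimal estimators are not unique, however, and the spectral estimator makes no attempt to notice a symmetry. This leads to our question: *What is the statistical value of augmentation to the best estimator that is not told the group?* The difficulty is the size of the search space. The group $O(d)$ has infinitely many conjugacy classes of compact subgroups, and some of them need $d$ generators. Describing such a group by its generators takes order $d^3$ real numbers.

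Our contributions are the following.

- We show that adapting to all compact groups at once costs $\Theta(d^2\log k)$ extra parameters in the worst case. For each individual group, we determine the risk up to a factor $\log k$. Whenever $r_{\rm inv}\gtrsim d^2\log k$, the rate of full augmentation is attained with no augmentation.
- We bound the number of conjugacy classes of compact groups defined by polynomials of bounded degree. This is an analogue, for compact linear groups, of Pyber's theorem that $S_d$ has $2^{O(d^2)}$ subgroups.

**Note.** Earlier work is discussed in Appendix A.

## 2. Problem Formulation and Main Results

Let $d\ge3$ and $k\ge2$. We observe $n$ i.i.d. samples from a density $f^\star\le B$ with respect to the uniform probability measure on $\mathbb S^{d-1}$, where $B\ge1$ is known. Norms of functions are $L^2$ norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

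Let $\mathcal F_k$ be the $r$-dimensional space of polynomials of degree at most $k$ on the sphere. Let $\pi_k$ be the orthogonal projection onto it, and put $\theta=\pi_kf^\star$. The excess risk of an estimator $\hat f\in\mathcal F_k$ is

$$\mathcal R(\hat f)=\mathbb E\|\hat f-f^\star\|^2-\min_{f\in\mathcal F_k}\|f-f^\star\|^2=\mathbb E\|\hat f-\theta\|^2 .$$

For a compact group $G\le O(d)$, let $\Pi_G$ denote averaging over $G$, and let $\mathcal F_k^G=\Pi_G\mathcal F_k$. Define

$$r_{\rm inv}(G)=\dim\mathcal F_k^G,\qquad N(G)=\{u\in O(d):u\mathcal F_k^G=\mathcal F_k^G\},\qquad \delta(G)=\dim O(d)/N(G).$$

We call $\delta(G)$ the *orientation dimension*. It is the dimension of the family of rotated copies of $\mathcal F_k^G$, so it is at most $\binom d2$.

**The spectral baseline.** Let $\hat f_S$ be the spectral estimator applied to the data augmented by $S\subseteq G$. For invariant $f^\star$, full augmentation gives $\mathcal R(\hat f_G)\le Br_{\rm inv}/n$. For i.i.d. uniform $S$ and the uniform density, a variance computation gives

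$$\mathbb E_S\,\mathcal R(\hat f_S)=\frac1n\Big(r_{\rm inv}-1+\frac{r-r_{\rm inv}}{|S|}\Big).$$

This is the threshold $r/r_{\rm inv}$ of Tahmasebi et al. (2026). Their extended abstract (2025) announced a logarithmic threshold, but its bound (6) omits the squared norm of the unaugmented estimator.

> How close to $r_{\rm inv}/n$ can an estimator come if it sees only the original samples and knows nothing about $G$?

**Theorem 1** *There is an estimator $\hat f$, depending only on $d$, $k$, $B$ and the samples, such that for every $n$ and every density $f^\star\le B$,*

$$\mathcal R(\hat f)\le C\inf_{G}\Big\{\|\theta-\Pi_G\theta\|^2+B\,\frac{r_{\rm inv}(G)+\delta(G)\log k}{n}\Big\}.$$

*The infimum is over all compact subgroups of $O(d)$.*

The first term vanishes when $f^\star$ is $G$-invariant, and otherwise it accounts for approximate symmetry. The trivial group gives the generic rate $Br/n$, so $\hat f$ is a valid choice of generic estimator in the framework above.

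Let $\mathcal M_n(G)$ be the minimax risk over densities with values in $[1/2,2]$ that are invariant under some conjugate $uGu^{-1}$. Here the estimator knows $G$ but not $u$.

**Theorem 2**

*(a) For every compact $G\le O(d)$ and all $n\ge n_0(G,k)$,*
$$\mathcal M_n(G)\ge c\,\frac{r_{\rm inv}(G)-1+\delta(G)}{n}.$$
*The term $r_{\rm inv}(G)-1$ remains even if $u$ is known.*

*(b) Let $G=O(p)\times O(d-p)$ with $p=\lfloor d/2\rfloor$, so that $r_{\rm inv}(G)=\lfloor k/2\rfloor+1$. For every $n$,*
$$\mathcal M_n(G)\ge c\min\Big\{1,\frac{d^2\log k}{n}\Big\}.$$

Thus, up to a factor $O(\log k)$, knowing nothing about the group is as good as knowing everything except its orientation. The reason is that there are few types of symmetry.

**Theorem 3** *For every $t\ge0$, the subspaces $\mathcal F_k^G$ with $\delta(G)\le t$ form at most $3k^{Ct}$ orbits under $O(d)$. In particular, there are at most $k^{Cd^2}$ orbits in all.*

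We record two consequences. The first compares $\hat f$ with full augmentation. The second applies to an arbitrary model, such as a neural network trained on separate data.

**Corollary 4** *If $f^\star$ is $G$-invariant, $1/B\le f^\star\le B$ and $r_{\rm inv}(G)\ge2$, then*
$$\mathcal R(\hat f)\le CB^2\Big(1+\frac{\delta(G)\log k}{r_{\rm inv}(G)}\Big)\mathcal R(\hat f_G).$$

**Corollary 5** *Let $\tilde f$ be a given $L$-Lipschitz function with $\|\tilde f\|^2\le B$. There is an estimator $\check f$ such that for every density $f^\star\le B$,*
$$\mathbb E\|\check f-f^\star\|^2\le C\inf_G\|\Pi_G\tilde f-f^\star\|^2+CB\,\frac{d^2\log(2+Ln)}{n}.$$

For sign flips in an unknown basis and $k\ge4$, we have $r_{\rm inv}=\binom{d+\lfloor k/2\rfloor-1}{\lfloor k/2\rfloor}\ge cd^2\log k$. Hence $\hat f$ matches full augmentation, while the spectral estimator needs $\Theta_k(d^{\lceil k/2\rceil})$ random transformations. For permutations in an unknown basis and fixed $k\ge3$, the optimal rate is $d^2/n$. It lies between $d^k/n$ for the unaugmented spectral estimator and $1/n$ for full augmentation.

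> Up to constant factors, knowledge of the group is worth at most $d^2\log k$ parameters, however large the group is. This bound is attained.

**Proof sketch.** To prove Theorem 3, we first replace the group by a subgroup whose identity component is a torus. A character argument recovers the original group from this subgroup and $d^2$ further bits. We then place the subgroup in one of $2^{O(d^2)}$ products of wreath products. Inside such a product, it is described by a finite quotient, a lattice of characters and a cohomology class. Each has $k^{O(d^2)}$ possible values.

For Theorem 1, we join all subspaces $\mathcal F_k^G$ with $r_{\rm inv}+\delta\log k\le M$ into one model. By Theorem 3 and a refinement of Warren's bound, halfspaces normal to differences of its elements have VC dimension $O(M)$. Medians of block means then estimate $\theta$ uniformly in these directions, and a penalized criterion selects $M$. Theorem 2 follows from Fano's inequality, with the factor $\log k$ supplied by rapidly oscillating invariant functions.

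**Remark 6** *A logarithmic subset removes the term $\delta\log k$ when $n\ge d$, provided each copy $sx_i$ is labeled by its sample and by an index for $s$. Linear algebra then recovers every $s\in S$. By the operator norm bound of Tahmasebi et al. (2025), the polynomials fixed by $O(k\log d)$ random elements are exactly $\mathcal F_k^G$ with high probability. Projecting the spectral estimator onto them gives $\hat f_G$.*

**Note.** Our results are statistical, and we do not claim that $\hat f$ is computable in polynomial time. Statistical query lower bounds for hidden directions in Gaussian space (Diakonikolas et al., 2017) suggest that efficient estimators need $d^{\Omega(k)}$ samples already for $G=O(d-1)$. If so, most of the benefit of augmentation is computational. Theorem 3 depends on the classification of finite simple groups through the results listed in Appendix B.3.

## Appendix A. Related Work

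The gain from a known symmetry has been quantified for kernel methods (Mei et al., 2021; Tahmasebi and Jegelka, 2023) and for partial augmentation (Tahmasebi et al., 2025, 2026). For an unknown symmetry, Christie and Aston (2024) study adaptive nonparametric rates in a fixed dimension. Soleymani et al. (2026) give efficient algorithms for subgroups of a known finite group, and they also use random generators as in Remark 6. Tahmasebi and Weber (2026) search a given family of finite candidate groups. Hagemeyer (2022) uses moment matching, and Mixon and Vose (2024) recover a finite group from complete noiseless orbits. Theorems 1 and 2 differ in covering every compact subgroup of $O(d)$, with the optimal dependence on the dimension.

Counting subgroups through their solvable subgroups is the method of Pyber (1993) and Borovik et al. (1996). We use it in Step 3 of Appendix E, and Step 2 is classical Clifford theory. Uniform median-of-means bounds appear in Lugosi and Mendelson (2019) and, through VC dimension, in Depersin (2020). The selection rule follows the ideas of penalization (Barron et al., 1999) and of Lepski's method. Lemma 8 is in the spirit of the multi-degree bounds of Basu and Rizzie (2018).

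## Appendix B. Background

### B.1. Spherical Harmonics

The space $\mathcal F_k$ is the sum of the spaces of spherical harmonics of degrees $\ell\le k$. These are inequivalent irreducible representations of $SO(d)$, with Laplace eigenvalues $\ell(\ell+d-2)$. Hence an $L$-Lipschitz function $h$ satisfies

$$\|h-\pi_kh\|^2\le \frac{L^2}{(k+1)(k+d-1)}.\tag{1}$$

We identify each element of $\mathcal F_k$ with its harmonic extension to $\mathbb R^d$.

### B.2. Tools from Statistics and Geometry

**(S1)** For $m$ i.i.d. samples and a class of sets of VC dimension at most $V$, all empirical frequencies are within $C\sqrt{V/m}+1/8$ of their means with probability at least $1-e^{-m/32}$. This combines the VC law of large numbers (Vershynin, 2018, Chapter 8) with McDiarmid's inequality.

**(S2)** For $m\ge q$ polynomials of degree at most $\kappa$ on $\mathbb R^q$, the set where none vanishes has at most $(C\kappa m/q)^q$ connected components (Warren, 1968).

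**(S3)** Let $f_1,\dots,f_N$, with $N\ge2$, be densities with values in $[1/2,2]$. Suppose that $a\eta\le\|\pi_k(f_i-f_j)\|$ and $\|f_i-f_j\|\le\eta$ for $i\ne j$, and that $n\eta^2\le c\log N$. Then every estimator has risk at least $ca^2\eta^2$ at some $f_i$. This follows from the bounds of Le Cam and Fano (Tsybakov, 2009, Chapter 2), since the Kullback–Leibler divergences are at most $2\eta^2$.

**(S4)** Let $P$ be a uniformly random orthogonal projection of rank $p=\lfloor d/2\rfloor$. For every matrix $Y$, we have $\Pr(\|P-Y\|_F\le\varepsilon\sqrt d)\le(C\varepsilon)^{p(d-p)}$. This follows from the entropy of the Grassmannian (Szarek, 1982; Pajor, 1999).

### B.3. Facts about Groups

**(G1)** A finite subgroup of $U(m)$ has an abelian normal subgroup of index at most $2^{Cm^2}$ (Jordan's theorem; see Collins, 2007). If the group is solvable, the index can be taken to be at most $C^m$ (Dornhoff, 1970). In any finite unitary group, the elements with $\|g-I\|_{\rm op}<1/2$ generate an abelian normal subgroup (Isaacs, 1976, Chapter 14).

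**(G2)** Every finite group $\Gamma$ is generated by two conjugate solvable subgroups (Aschbacher and Guralnick, 1982). It has at most $|\Gamma|^C$ maximal solvable subgroups (Borovik et al., 1996).

**(G3)** Solvable subgroups of $S_m$ have order at most $C^m$ (Dixon, 1967). Every connected Cayley graph of a subgroup of $S_m$ has diameter at most $\exp((1+o(1))\sqrt{m\log m})$, and hence at most $C^m$ (Babai and Seress, 1992).

**(G4)** There are at most two finite simple groups of each order (Kimmerle et al., 1990). The Schur multiplier of a nonabelian finite simple group is smaller than the group (Gorenstein et al., 1998, Section 6.1).

**(G5)** Every automorphism of a compact connected semisimple Lie group preserves some maximal torus together with a set of simple roots (de Siebenthal, 1956).

For a subspace $E\subseteq\mathbb R^d$, we let $SO(E)$ act trivially on $E^\perp$.

**Lemma 7** *A closed subgroup $L\le O(d)$ of codimension $t$ contains $SO(E)$ for some subspace $E$ of codimension at most $24t/d$. If $t<d^2/100$, then $E$ can be chosen $L$-invariant.*

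**Proof** Let $\mathfrak m$ be the orthogonal complement of $\mathfrak l=\operatorname{Lie}L$ in $\mathfrak{so}(d)$. Choose $Y\in\mathfrak m$ of maximal matrix rank $j$. Since $[\mathfrak l,Y]\subseteq\mathfrak m$, the map $\operatorname{ad}Y$ has rank at most $2t$. The centralizer of $Y$ is $\mathfrak{so}(d-j)\oplus\bigoplus_i\mathfrak u(m_i)$ with $\sum m_i=j/2$. Therefore

$$2t\ge j(d-j)+j(j-2)/4\ge j(d-2)/4\ge jd/12 .$$

Put $E=\ker Y$. By maximality of the rank, every element of $\mathfrak m$ maps $E$ into $\operatorname{im}Y=E^\perp$ (Flanders, 1962). Thus $\mathfrak{so}(E)\perp\mathfrak m$, and $SO(E)\subseteq L$.

If $t<d^2/100$, then $\dim E>d/2$. Suppose also that $SO(E')\subseteq L$ with $\dim E'>d/2$, and take a nonzero $v\in E\cap E'$. Then $\mathfrak l$ contains $v\wedge(E+E')$, which generates $\mathfrak{so}(E+E')$. So there is a largest such subspace, and it is $L$-invariant. ■

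## Appendix C. Proof of Theorem 1

We use Theorem 3, which is proved independently in Appendix E. For a set $\mathcal W$ of vectors, let $\operatorname{vc}(\mathcal W)$ be the VC dimension of the halfspaces $\{z:\langle w,z\rangle>t\}$ with $w\in\mathcal W$ and $t\in\mathbb R$. The first lemma shows that linear parameters incur no factor $\log k$.

**Lemma 8** *Let $\mathcal W$ be contained in a union of $K$ sets of the form $\{w(a,v):a\in\mathbb R^p,\ v\in\mathbb R^R\}$, where $w$ is a polynomial map of degree at most $\kappa$ in $a$ and at most one in $v$, and $\kappa\ge2$. Then*
$$\operatorname{vc}(\mathcal W)\le C(1+R+p\log\kappa+\log K).$$

**Proof** Include the threshold $t$ among the coordinates of $v$, increasing $R$ by one, and put $q=p+R$. Fix $N\ge q$ points $z_j$ and one of the $K$ sets. Let $P_j(a,v)=\langle w(a,v),z_j\rangle-t$. By raising $t$ slightly, we give each realizable labeling a witness at which no $P_j$ vanishes. After rescaling $v$, these finitely many witnesses have $v\in(-1,1)^R$.

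Substitute $v_i=T_\kappa(y_i)$, where $T_\kappa$ is the Chebyshev polynomial, and add the $R$ polynomials $T_\kappa(y_i)^2-1$. We obtain at most $2N$ polynomials of degree at most $2\kappa$ in $(a,y)$. The set $\{|T_\kappa|<1\}$ consists of $\kappa$ disjoint intervals, each mapped onto $(-1,1)$. So each labeling accounts for at least $\kappa^R$ of the components counted in (S2).

There are therefore at most $\kappa^p(CN/q)^q$ labelings. Shattering requires $2^N\le K\kappa^p(CN/q)^q$, which gives the claim. ■

**Lemma 9** *Let $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ be nonempty compact subsets of $\{f\in\mathcal F_k:\|f\|^2\le B\}$ with $\operatorname{vc}(\mathcal C_M-\mathcal C_M)\le CM$. Then some estimator satisfies, for all densities $f^\star\le B$,*
$$\mathcal R(\hat f)\le C\inf_{M\ge1}\{\operatorname{dist}(\theta,\mathcal C_M)^2+BM/n\}.$$

**Proof** Let $\phi(x)\in\mathcal F_k$ represent evaluation at $x$. For a unit vector $w$, the variable $\langle w,\phi(x_i)\rangle=w(x_i)$ has mean $\langle w,\theta\rangle$ and variance at most $B$. Also $\|\theta\|^2\le B$.

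*Directional estimates.* Fix a large integer constant $C_1\ge32$, and let $\bar M=\lfloor n/C_1\rfloor$. For each $M\le\bar M$, form $m=C_1M$ disjoint blocks of $\lfloor n/m\rfloor$ samples. Let $z_1,\dots,z_m$ be the block means of $\phi$, and define

$$\tau_M=\sqrt{8Bm/n},\qquad \Delta_M(f)=\sup_w\big|\langle w,f\rangle-\operatorname{median}_j\langle w,z_j\rangle\big| .$$

Here $w$ ranges over the normalized nonzero elements of $\mathcal C_M-\mathcal C_M$, and an empty supremum is zero.

Chebyshev's inequality gives $\Pr(\langle w,z_j-\theta\rangle>\tau_M)\le1/4$. By (S1), with probability at least $1-e^{-M}$, this happens in fewer than half of the blocks, simultaneously for all $w$. The set of directions is symmetric, so in that case $\Delta_M(\theta)\le\tau_M$. Hence the event

$$\mathcal E_M=\{\Delta_{M'}(\theta)\le\tau_{M'}\text{ for all }M\le M'\le\bar M\}$$

has probability at least $1-2e^{-M}$.

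*The estimator.* If $\bar M=0$, output zero. Otherwise, let $(\hat f,\hat M)$ be a measurable minimizer, over $M\le\bar M$ and $f\in\mathcal C_M$, of

$$J(f,M)=\tau_M+\max_{M\le M'\le\bar M}\big(\Delta_{M'}(f)-\tau_{M'}\big)_+ .$$

*Analysis.* Fix $f_0\in\mathcal C_{M_0}$ and put $\beta=\|f_0-\theta\|$. We always have $\|\hat f-\theta\|^2\le4B$, which settles the case $M_0>\bar M$.

Let $M_0\le M\le\bar M$ and assume $\mathcal E_M$. Each $\Delta_{M'}$ is 1-Lipschitz, so $J(\hat f,\hat M)\le J(f_0,M)\le\tau_M+\beta$. Put $M'=\max(M,\hat M)$. Then $\tau_{M'}\le\tau_M+\beta$, and both $\hat f$ and $f_0$ lie in $\mathcal C_{M'}$. Testing in the direction $\hat f-f_0$ gives

$$\|\hat f-f_0\|\le\Delta_{M'}(\hat f)+\Delta_{M'}(f_0)\le(\tau_{M'}+\tau_M+\beta)+(\tau_{M'}+\beta)\le3\tau_M+4\beta .$$

Thus $\Pr(\|\hat f-\theta\|>3\tau_M+5\beta)\le2e^{-M}$ for all such $M$. Summing these tail bounds gives

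$$\mathcal R(\hat f)\le C\Big(\beta^2+\frac{BM_0}{n}+\frac Bn\sum_{M\ge1}Me^{-M}+Be^{-\bar M}\Big)\le C\Big(\beta^2+\frac{BM_0}n\Big).\qquad■$$

**Proof of Theorem 1** Let $\mathcal C_M$ consist of all $f$ with $\|f\|^2\le B$ that lie in some $\mathcal F_k^G$ with $r_{\rm inv}(G)+\delta(G)\log k\le M$. By Theorem 3, these subspaces form at most $3e^{CM}$ orbits. In particular, $\mathcal C_M$ is compact. It contains zero, as $G=O(d)$ shows.

We parametrize one orbit $\{u\mathcal F_k^G\}$. If $\delta(G)=0$, then $\mathcal F_k^G$ is a sum of spaces of spherical harmonics, and the orbit is a single subspace. Otherwise, Lemma 7 gives $SO(E)\subseteq N(G)$, where the codimension $j$ of $E$ satisfies $1\le j\le24\delta(G)/d$.

Each $u\in O(d)$ agrees on $E^\perp$ with a product of at most $j$ reflections. So $u\in u'SO(E)$ for a product $u'$ of at most $j+1$ reflections. We can write $u'^{\top}=I+XY^\top$ with $X,Y\in\mathbb R^{d\times(j+1)}$. Every element of $u\mathcal F_k^G=u'\mathcal F_k^G$ therefore has the form

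$$x\mapsto f\big((I+XY^\top)x\big),\qquad f\in\mathcal F_k^G.\tag{2}$$

This expression is linear in $r_{\rm inv}(G)$ parameters. It has degree at most $2k$ in $2d(j+1)\le96\delta(G)$ further parameters.

Apply Lemma 8 to differences of two such families, with $R\le2M$, $p\le192M/\log k$, $\kappa=2k$ and $\log K\le CM$. We obtain $\operatorname{vc}(\mathcal C_M-\mathcal C_M)\le CM$. Finally, $\Pi_G\theta\in\mathcal C_M$ for $M=\lceil r_{\rm inv}(G)+\delta(G)\log k\rceil$, so Lemma 9 proves the theorem. ■

**Proof of Corollary 4** Extend the constant function $1$ to an orthonormal basis $(\psi_j)$ of $\mathcal F_k^G$. Since $f^\star\ge1/B$,
$$\mathcal R(\hat f_G)=\frac1n\sum_j\operatorname{Var}_{f^\star}(\psi_j)\ge\frac{r_{\rm inv}(G)-1}{Bn}.$$
Combine this with Theorem 1. ■

**Proof of Corollary 5** Take $k=2+\lceil L\sqrt n\rceil$ and $\tilde\theta=\pi_k\tilde f$. By (1), $\|\tilde f-\tilde\theta\|^2\le1/n$. Let $\mathcal C_M=\{\Pi_G\tilde\theta:1+\delta(G)\log k\le M\}$. Within one orbit, these functions are $u'\Pi_Gu'^{\top}\tilde\theta$, which has degree at most $4k$ in the parameters $X,Y$ of (2). Lemmas 8 and 9 give

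$$\mathbb E\|\check f-\theta\|^2\le C\inf_G\|\Pi_G\tilde\theta-\theta\|^2+CBd^2\log k/n .$$

Add $\|f^\star-\theta\|^2$ to both sides, use orthogonality, and note that $\|\Pi_G\tilde\theta-f^\star\|^2\le2\|\Pi_G\tilde f-f^\star\|^2+2/n$. ■

## Appendix D. Proof of Theorem 2

**Proof of (a)** Suppose that the class of densities contains a smooth $q$-dimensional submanifold of $\mathcal F_k$, with $q\ge1$. For all small $\eta$, this submanifold contains $2^q$ points with pairwise distances in $[c\eta,\eta]$. For large $n$, we may take $\eta^2=cq/n$, and (S3) gives the lower bound $cq/n$.

Small perturbations of $1$ by mean-zero elements of $\mathcal F_k^G$ give $q=r_{\rm inv}(G)-1$, with $u$ fixed. Next, let $t$ be the largest dimension of the $O(d)$-orbit of a single $f\in\mathcal F_k^G$. We may take $f$ to have mean zero, and the rotations of $1+\varepsilon f$ then give $q=t$. It remains to show that $\delta(G)\le Ct$.

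This is clear if $t\ge d^2/100$, so assume otherwise. By Lemma 7, each $f\in\mathcal F_k^G$ is fixed by $SO(U_f^\perp)$ for a subspace $U_f$ of dimension less than $d/4$. This subspace is invariant under the stabilizer of $f$, and hence under $G$.

Let $U$ be any $G$-invariant subspace of dimension $j\le d/2$, with orthogonal projection $P_U$. The polynomial $|P_Ux|^2$ lies in $\mathcal F_k^G$, and its orbit has dimension $j(d-j)$. So $j\le2t/d<d/4$. It follows that the $G$-invariant subspaces of dimension at most $d/2$ are closed under sums. The largest one, $U$, contains every $U_f$. Thus $SO(U^\perp)\subseteq N(G)$, and $\delta(G)\le d\dim U\le2t$. ■

For part (b), we need an oscillatory estimate.

**Lemma 10** *If $Y$ is a symmetric matrix with traceless part $Y_0$, and $x$ is uniform on the sphere, then $|\mathbb Ee^{ix^\top Yx}|\le C(d/\|Y_0\|_F)^{1/2}$.*

**Proof** Order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_d$, and put $\gamma_j=\lambda_j-\lambda_{d+1-j}$ for $j\le d/2$. Comparing each eigenvalue with a median gives $\sum\gamma_j^2\ge\|Y_0\|_F^2$.

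Use polar coordinates $(\rho_j,\varphi_j)$ in the corresponding eigenplanes. Given the radii, the angles are independent and uniform, and $x^\top Yx$ is a constant plus $\frac12\sum\gamma_j\rho_j^2\cos2\varphi_j$. The Bessel function satisfies $|J_0(s)|\le(1+cs^2)^{-1/4}$. Hence

$$|\mathbb Ee^{ix^\top Yx}|\le C\,\mathbb E\Big(\sum_j\gamma_j^2\rho_j^4\Big)^{-1/4}\le C\Big(\sum_j\gamma_j^2\Big)^{-1/4}\,\mathbb E\rho_1^{-1},$$

where the last step uses convexity of $s^{-1/4}$. Since $\rho_1^2\sim\operatorname{Beta}(1,(d-2)/2)$, we have $\mathbb E\rho_1^{-1}\le C\sqrt d$. ■

**Proof of (b)** By (S4) and greedy selection, for small $\varepsilon$ there is a set $\mathcal P$ of at least $\frac12(C\varepsilon)^{-p(d-p)}$ projections of rank $p$ such that distinct $P,P'\in\mathcal P$ satisfy

$$\|P-P'\|_F>\varepsilon\sqrt d,\qquad\|P+P'-(2p/d)I\|_F>\varepsilon\sqrt d .$$

The second inequality also holds for $P=P'$. We will choose $\varepsilon$, and mean-zero functions $h_P$ of $x^\top Px$, so that

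$$|h_P|\le2,\qquad\|\pi_k(h_P-h_{P'})\|\ge c,\qquad\log|\mathcal P|\ge cd^2\log k.\tag{3}$$

Given (3), apply (S3) to the densities $1+sh_P$ with $s=c\min\{1,\sqrt{d^2\log k/n}\}$. Each is invariant under a conjugate of $G$, so this proves (b).

Suppose first that $k\ge k_0$, a large absolute constant. Let $a_P=\omega x^\top Px$ with $\omega=\sqrt{kd}/10$, and put $h_P=\cos a_P-\mathbb E\cos a_P$. This function is $\omega$-Lipschitz on the sphere, so (1) gives $\|h_P-\pi_kh_P\|\le1/10$. Moreover,

$$\|h_P-h_{P'}\|^2=1+\mathbb E\cos2a_P-\mathbb E\cos(a_P-a_{P'})-\mathbb E\cos(a_P+a_{P'}).$$

Take $\varepsilon=C_2/\sqrt k$ with $C_2$ a large constant. By Lemma 10, each expectation has absolute value at most $1/4$. Therefore $\|\pi_k(h_P-h_{P'})\|\ge1/2-2/10$, and (3) holds once $k_0$ is large enough.

For $2\le k<k_0$, let $\varepsilon$ be a small constant. Put $q_P=x^\top Px-p/d$ and $h_P=\operatorname{sign}q_P-\mathbb E\operatorname{sign}q_P$. By invariance, the degree-two harmonic component of $h_P$ is $q_P\,\mathbb E|q_P|/\|q_P\|^2$. The law $\operatorname{Beta}(p/2,(d-p)/2)$ of $x^\top Px$ has kurtosis bounded by an absolute constant, so $\mathbb E|q_P|\ge c\|q_P\|$. Finally,

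$$\frac{\|q_P-q_{P'}\|}{\|q_P\|}=\frac{\|P-P'\|_F}{\|P-(p/d)I\|_F}\ge2\varepsilon,$$

which gives (3). ■

## Appendix E. Proof of Theorem 3

Call a subgroup of $O(d)$ or $U(d)$ *$k$-closed* if it consists of all elements that fix each member of some family of polynomials of degree at most $k$, on $\mathbb R^d$ or $\mathbb C^d$ respectively. Taking pointwise stabilizers identifies the subspaces $\mathcal F_k^G$ with the $k$-closed subgroups of $O(d)$. Orbits of subspaces correspond to conjugacy classes.

A $k$-closed subgroup of $O(d)$ is $k$-closed in $U(d)$, since we can add $\sum z_i^2$ to its family. Subgroups of $O(d)$ that are conjugate in $U(d)$ are conjugate in $O(d)$. So the following bound holds for $O(d)$ as well.

**Proposition 11** *For all $d\ge1$ and $k\ge2$, the group $U(d)$ has at most $k^{Cd^2}$ conjugacy classes of $k$-closed subgroups.*

### E.1. Primitive Groups

Call a finite subgroup of $PU(m)$ *primitive* if the scalars are the only commutative unital $*$-subalgebra of $\operatorname{End}(\mathbb C^m)$ that it preserves under conjugation.

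**Lemma 12** *A primitive group $P\le PU(m)$ has order at most $2^{Cm^2}$, and its solvable subgroups have order at most $C^m$. There is a list $\mathcal L_m$ of at most $2^{Cm^2}$ primitive groups such that every primitive group is conjugate into one of them.*

**Proof** In the finite preimage of $P$ in $SU(m)$, abelian normal subgroups are scalar. So (G1) bounds $|P|$, and it shows that elements at distance less than $1/2$ from $I$ are scalar. Diagonalize an abelian subgroup of the preimage, and divide the unit circle into 13 equal arcs. By the pigeonhole principle, this subgroup has at most $13^m$ elements modulo scalars. The solvable case of (G1) now bounds the solvable subgroups.

To build the list, let $m>1$ and take a minimal normal subgroup $N$ of $P$. The lifts of $N$ span a $P$-invariant $*$-algebra, whose center must be scalar. Thus $\mathbb C^m=\mathbb C^{m_1}\otimes\mathbb C^{m'}$ with $m_1\ge2$, and $N$ acts irreducibly on the first factor and trivially on the second. Hence

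$$P\le N_{PU(m_1)}(N)\times P'$$

for a primitive group $P'\le PU(m')$. The normalizer is finite, because Schur's lemma embeds the centralizer of $N$ in $\operatorname{Hom}(N,U(1))$.

We count the possibilities for $N\le PU(m_1)$ up to conjugacy. If $N$ is elementary abelian, the commutator form of its lifts is nondegenerate. By the finite Stone–von Neumann theorem, $m_1$ then determines $N$. Otherwise, $N$ is a power of a nonabelian simple group, and $|N|\le2^{Cm_1^2}$ by (G1). By (G4), there are at most $2^{Cm_1^2}$ such abstract groups, and the universal central extension of each has at most $|N|^2$ irreducible representations. So there are at most $2^{Cm_1^2}$ possibilities.

Repeating the argument with $P'$ places $P$ in a product of such normalizers, along a factorization $m=\prod m_i$ with $m_i\ge2$. There are at most $2^m$ ordered factorizations, and each has $\sum m_i^2\le m^2$. A finite group that contains a primitive group is primitive. We can therefore let $\mathcal L_m$ consist of the primitive groups among these products. ■

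### E.2. Proof of Proposition 11

We use one fact about lattices. Suppose that $\Lambda\le\mathbb Z^a$, with $a\le d$, is generated by vectors of $\ell_1$-norm at most $\kappa$. Let $\Lambda_0$ be generated by a maximal linearly independent set of these vectors. Bounding a nonzero maximal minor by Hadamard's inequality gives

$$[\mathbb Q\Lambda\cap\mathbb Z^a:\Lambda_0]\le\kappa^d.\tag{4}$$

Let $G\le U(d)$ be $k$-closed, with identity component $G^0$ and Lie algebra $\mathfrak g$.

**Step 1: Removing the semisimple part.** Choose a maximal torus $T_G$ of $G^0$ and a set $\Sigma$ of simple roots. Let $H\le G$ be the stabilizer of the pair $(T_G,\Sigma)$. Then $G=G^0H$ and $H\cap G^0=T_G$. The sum $\mathfrak n=\bigoplus_{\alpha\in\Sigma}\mathfrak g_\alpha$ of the simple root spaces is an $H$-submodule of $\operatorname{End}(\mathbb C^d)$. Given $H$, it has at most $2^{d^2}$ possible isomorphism types.

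We claim that $H$ and the isomorphism type of $\mathfrak n$ determine $G$ up to conjugacy. Suppose that $G'$ gives the same subgroup $H$, and let $\iota:\mathfrak n\to\mathfrak n'$ be a unitary $H$-isomorphism. The two groups have the same maximal torus $H^0$ and the same simple roots. The trace form is invariant under both groups, so their Cartan matrices agree.

For $e\in\mathfrak g_\alpha$, we have $[e,e^*]=\|e\|_F^2\,t_\alpha$, where $t_\alpha$ is dual to $\alpha$ under the trace form. The same relation holds for $\iota e$. By the isomorphism theorem for semisimple Lie algebras, the assignments $e\mapsto\iota e$ and $e^*\mapsto(\iota e)^*$ define an isomorphism $\mathfrak g\to\mathfrak g'$ that is the identity on $\operatorname{Lie}T_G$. It is $H$-equivariant, because it is so on generators.

Let $K$ be the simply connected compact group with Lie algebra $[\mathfrak g,\mathfrak g]$, and let $T_K$ be its maximal torus corresponding to $T_G$. We now have two representations of $K\rtimes H$, with images $G$ and $G'$, which agree on $T_K\rtimes H$. This subgroup is the stabilizer of $(T_K,\Sigma)$, and $K$ is transitive on such pairs. By (G5), it therefore meets every conjugacy class. The two representations have the same character, which proves the claim.

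It remains to count the possibilities for $H$ up to conjugacy.

**Step 2: An ambient group.** Consider orthogonal decompositions $\mathbb C^d=V_1\oplus\dots\oplus V_a$ into nonzero blocks that are permuted by $H$, with each block inside a weight space of $T_G$. Choose one with $a$ maximal. Let $T\cong U(1)^a$ be the torus of matrices that are scalar on each block. It contains $T_G$.

The stabilizer of $V_i$ in $H$ has finite image in $PU(V_i)$, since $H^0\le T$. This image is primitive. Otherwise, the minimal projections of an invariant commutative algebra, together with their $H$-translates, would refine the decomposition.

Identify the blocks in each $H$-orbit using coset representatives. After conjugation,

$$H\le W=\prod_j\big(\tilde P_j\wr S_{a_j}\big),\qquad\sum_ja_jm_j=d,$$

where $\tilde P_j$ is the full preimage in $U(m_j)$ of a member of $\mathcal L_{m_j}$, and $W^0=T$.

By Lemma 12, there are at most $2^{Cd^2}$ choices of $W$, and the finite group $\Gamma=W/T$ has order at most $2^{Cd^2}$. Every solvable subgroup of $\Gamma$ has order at most $C^d$. Indeed, (G3) bounds its image in $S_a$, and Lemma 12 bounds the kernel block by block.

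**Step 3: The finite quotient.** Let $\bar H$ be the image of $H$ in $\Gamma$. By (G2), $\bar H$ is generated by a solvable subgroup and one further element. The solvable subgroup lies in one of at most $|\Gamma|^C$ maximal solvable subgroups. A group of order $s$ has at most $s^{\log_2s}$ subgroups, and here $s\le C^d$. So there are at most $2^{Cd^2}$ choices of $\bar H$.

**Step 4: The diagonal part.** Let $A=H\cap T$. Since $T$ centralizes $T_G$, we have $A=G\cap T$. So $A$ is the common kernel of the $T$-weights of the monomials that occur in the polynomials defining $G$. Its annihilator $\Lambda\le\mathbb Z^a$ is therefore generated by vectors of $\ell_1$-norm at most $k$.

There are at most $(2k+1)^{d^2}$ choices of the sublattice $\Lambda_0$ in (4). Given $\Lambda_0$, the quotient $\Lambda/\Lambda_0$ is generated by at most $d$ elements of a known group of order at most $k^d$. Hence there are at most $k^{Cd^2}$ choices of $A$.

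**Step 5: The extension.** Fix $W$, $\bar H$ and $A$. Put $T'=T/A$, a torus of dimension at most $d$ with character group $\Lambda$. The group $H/A$ is a complement to $T'$ in the known group $HT/A$. Up to conjugation by $T$, the number of possible $H$ is therefore at most $|H^1(\bar H,T')|$.

Let $Q\le S_a$ be the image of $\bar H$ acting on the blocks, and let $\bar H_1$ be the kernel. The inflation–restriction sequence gives

$$|H^1(\bar H,T')|\le|\operatorname{Hom}(\bar H_1,T')|\cdot|H^1(Q,T')|.\tag{5}$$

By (G2), the abelianization of $\bar H_1$ is the image of a solvable subgroup, so it has order at most $C^d$. The first factor in (5) is thus at most $C^{d^2}$.

For the second factor, use (G2) to write $Q=\langle M,\gamma\rangle$ with $M$ solvable. We bound the image and the kernel of restriction to $M$.

*The image.* Let a group of prime order $p$ act on a closed subgroup of $T'$. Its first cohomology group is a subquotient of $T'$ killed by $p$, so it has order at most $p^d$. Applying inflation–restriction along a composition series of $M$, and then (G3), gives

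$$|H^1(M,T')|\le|M|^d\le C^{d^2}.$$

*The kernel.* Each class in the kernel is represented by a cocycle $\xi$ that vanishes on $M$. Such a cocycle is determined by $z=\xi(\gamma)$. Conversely, each $z\in T'$ defines such a cocycle on the free product $M*\mathbb Z$. It descends to $Q$ exactly when it vanishes on the kernel of $M*\mathbb Z\to Q$.

Let $\ell$ be the diameter of $Q$ with respect to $M\cup\{\gamma^{\pm1}\}$. By (G3), $\ell\le C^d$. By Schreier's lemma, the kernel of $M*\mathbb Z\to Q$ is generated by words of length at most $2\ell+1$. On such a word, $\xi$ takes a value $\sum_i\pm q_iz$, written additively, with $q_i\in Q$ and at most $2\ell+1$ terms.

Apply the generators of $\Lambda$ to these expressions. We find that the admissible $z$ form a closed subgroup $Z\le T'$ whose annihilator $\Lambda'\le\Lambda$ is generated by vectors of $\ell_1$-norm at most $k(2\ell+1)$. The number of components of $Z$ is the order of the torsion subgroup of $\Lambda/\Lambda'$. By (4), it is at most $(k(2\ell+1))^d$.

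The identity component of $Z$ is divisible, and $H^1(Q,T')$ is killed by $|Q|$. So this component maps to zero in cohomology, and the kernel of restriction has order at most $(kC^d)^d$.

Thus (5) is at most $k^{Cd^2}$. Multiplying the counts from the five steps proves the proposition. ■

### E.3. Completion of the Proof

Let $G\le O(d)$ be $k$-closed with $\delta(G)\le t$. Then $N(G)$ is the normalizer of $G$. We distinguish three cases.

If $\delta(G)=0$, then $\mathcal F_k^G$ is a sum of spaces of spherical harmonics. So $G$ is one of the three groups $\{I\}$, $\{\pm I\}$ and $O(d)$.

If $\delta(G)\ge d^2/100$, then $t\ge d^2/100$. Proposition 11 bounds the number of classes by $k^{Ct}$.

Suppose finally that $1\le\delta(G)<d^2/100$, so that $d>10$. Lemma 7 gives an $N(G)$-invariant subspace $E$ with $SO(E)\subseteq N(G)$. Its codimension $j$ satisfies $1\le j<d/4$ and $jd\le24t$. The group $G\cap SO(E)$ is normal in $SO(E)$ and contains $[G,SO(E)]$. Since $SO(E)$ is simple modulo its center, there are two possibilities.

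- The group $G$ contains $SO(E)$. Then it contains $O(E)$, because it is $k$-closed and these two groups have the same invariant polynomials.
- The intersection is central in $SO(E)$. Then $G$ commutes with $SO(E)$ by connectedness, so it acts on $E$ by $\pm I$.

In each case, $G$ is determined by $E$ and the group

$$G'=\{(h,\epsilon)\in O(E^\perp)\times O(1):h\oplus\epsilon I_E\in G\}.$$

This group is $k$-closed in $O(j+1)$. It is defined by $z^2$ and the polynomials $(x',z)\mapsto f(x'+zv)$, where $v\in E$ and $f$ ranges over the polynomials defining $G$.

By Proposition 11, there are at most $k^{C(j+1)^2}$ classes of $G'$. Up to the centralizer of $G'$, the distinguished line is determined by its character, which leaves at most $j+1$ choices. Since $(j+1)^2\le jd\le24t$, summing over $j$ and the two possibilities gives at most $k^{Ct}$ classes.

For $t<1$, only the first case occurs. So the three cases together give at most $3k^{Ct}$ classes, after enlarging $C$. ■

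**Remark 13** *The exponent $d^2$ cannot be lowered in general. For $k\ge d$, every subgroup of the sign-flip group is $k$-closed, and these subgroups form at least $2^{\lfloor d^2/4\rfloor}/d!$ conjugacy classes.*
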